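# Safe Without Assumptions: the Exact Frontier of Safe Online Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives a stream of cases. On each one it either pays for a test that reveals the label, or predicts and receives no feedback. Its error rate must stay below $\alpha$ at all times, with high probability. A no-regret guarantee is known for i.i.d. contexts and logistic labels. We solve the problem when an adaptive adversary chooses both contexts and labels.

We find an explicit function $A_\rho(\beta)$ that decides whether a safe learner can use at most $\rho$ times the tests of the best policy of error rate $\beta$ in a finite class. The optimal number of excess tests is essentially $\log T$ if $\alpha>A_\rho(\beta)$, is $\widetilde\Theta(T^{2/3})$ if $\alpha=A_\rho(\beta)$, and is $\Theta(T)$ otherwise. For binary labels, the optimal ratio at equal error rates is exactly $1/(2\alpha)$, and no-regret learning is possible up to $\beta=\alpha/(\ln(1/\alpha)+O(1))$. For logistic labels with adversarial contexts, a polynomial-time version competes with the clairvoyant optimum, with a bound independent of the dimension.

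## 1 INTRODUCTION

Predictors are often deployed with a costly fallback, such as a laboratory test or a human reviewer. The operator wants to use the fallback rarely while keeping errors under a fixed tolerance. The difficulty is that errors occur only on cases that are never checked.

Baharav, Dragazis and Pacchiano (2025) formalized this task as *safe online classification*. Their algorithm SCOUT keeps the running error rate below $\alpha$ and makes $\widetilde O(\sqrt T)$ more tests than an oracle. Both guarantees require logistic labels and i.i.d. contexts with a density bounded above and below. In an epidemic, their motivating example, the population and the disease both change over time. They leave adversarial contexts open and suggest calibration as a possible tool. We remove the label model as well, and ask:

> *How few tests suffice to keep the error rate below $\alpha$ at all times, when nothing is assumed about the data?*

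We compare the learner with policies whose running error rate stays below $\beta$, and allow it $\rho\ge1$ times as many tests. The answer is governed by

$$
A_\rho(\beta)=\beta\Bigg(1+\sup_{\substack{K\ge 1\\ r\ge v_1>\dots>v_K>\beta}}\ \sum_{k=2}^K\Big(1-\frac{\rho v_k}{v_{k-1}}\Big)\prod_{j=k}^K\Big(1-\frac{\beta}{v_j}\Big)\Bigg),\tag{1}
$$

where $r=1/2$ for binary labels. Theorems 1 and 2 give the worst-case number of excess tests for finite classes.

| Regime | Upper bound | Lower bound |
|---|---|---|
| $\alpha>A_\rho(\beta)$ | $O(\log T\log\log T)$ | $\Omega(\log T)$ |
| $\alpha=A_\rho(\beta)$ | $\widetilde O(T^{2/3})$ | $\Omega(T^{2/3})$ |
| $\alpha<A_\rho(\beta)$ | $T$ | $\Omega(T)$ |

The upper bounds hold against an adaptive adversary and depend logarithmically on the class size. The linear lower bound already holds for a *known one-dimensional logistic model* and threshold policies. So learning the predictor, losing feedback on untested cases, and facing adversarial labels do not move the frontier.

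## 2 RELATED WORK

The closest work is Baharav et al. (2025), whose protocol and safety criterion we adopt. Gangrade et al. (2021) study adversarial data with the same feedback, but compete with policies that make no mistakes. Kiyani et al. (2026) control error rates on arbitrary streams, up to a vanishing slack, using random verification. Their online theorem does not compare the number of verifications with a benchmark.

In constrained online learning, Mannor et al. (2009) showed that the best feasible action in hindsight is generally unattainable. Logarithmic losses are known for adversarial bandits with knapsacks (Immorlica et al., 2022), and Sarkar et al. (2025) obtain sublinear regret by overspending a budget by a factor $O(\log T)$. Closest in spirit is Srinivas (2025), who finds the order of the trade-off between length and miscoverage for online conformal intervals under full feedback. Our lower bound shares the multi-phase design of this literature. In our setting we obtain the exact frontier, enforce the constraint at every time, and charge for every observed label.

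Several ingredients are borrowed. Our offline optimum is a fractional form of the Moore–Hodgson rule (Moore, 1968). Acting just enough to preserve a target ratio comes from El-Yaniv et al. (2001) and Lin et al. (2019). Related allocation problems minimize rejections (Blum et al., 2001) or have replenished budgets (Yang et al., 2024).

Our learning step combines defensive forecasting (Vovk et al., 2005), specialist experts (Freund et al., 1997) and the Prod update (Cesa-Bianchi et al., 2007). Random audits at an essentially logarithmic cost come from label-efficient prediction (Cesa-Bianchi et al., 2005).

## 3 PRELIMINARIES

**Notation.** We write $x_+=\max\{x,0\}$ and $\mu(z)=1/(1+\exp(-z))$. The letter $e$ always denotes a risk. Constants in asymptotic notation in $T$ may depend on $\alpha,\beta,\rho,r$.

### 3.1 Problem Definition

Fix a loss $\ell(\hat y,y)\in[0,1]$ and a randomized *default guess* whose expected loss is at most $r\le1$ on every label. In the *binary case*, $\ell$ is the 0–1 loss, the default guess is a fair coin, and $r=1/2$. Our upper bound holds for any such loss, and our lower bounds are for the binary case. Throughout, $\alpha,\beta\in(0,r)$ and $\rho\ge1$.

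In round $t\le T$ the environment chooses $(X_t,Y_t)$, possibly at random and with knowledge of all earlier rounds. It reveals $X_t$. If the learner tests, it sees $Y_t$ and has no loss. Otherwise it predicts $\hat Y_t$, incurs $\ell(\hat Y_t,Y_t)$, and sees nothing. Let $\mathrm{Tests}_t$ and $\mathrm{Err}_t$ be the cumulative tests and loss.

**Definition 1.** A learner is *$(\alpha,\delta)$-safe* if, in every environment,
$$\mathbb P(\mathrm{Err}_t\le\alpha t\text{ for all }t\le T)\ge1-\delta .$$

### 3.2 Baseline policy

A *policy* $\pi$ maps each context to a prediction or to $\bot$, which means "test". Its *overshoot* is
$$H_t(\pi)=\max_{s\le t}\big(\mathrm{Err}_s(\pi)-\beta s\big)_+,$$
and it is *$\beta$-safe* if $H_T(\pi)=0$. For a class $\Pi$, define
$$
\mathrm{Regret}_\rho(T)=\mathrm{Tests}_T-\rho\min\{\mathrm{Tests}_T(\pi):\pi\in\Pi\text{ is }\beta\text{-safe}\},
$$
where an empty minimum equals $T$.

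In the logistic model, $Y_t\sim\mathrm{Ber}(\mu(\langle X_t,\theta^\star\rangle))$ given the past and $X_t$. The *risk* of a case is then $e_t^\star=\mu(-|\langle X_t,\theta^\star\rangle|)$. A *threshold rule* tests the cases whose risk exceeds a threshold and predicts the likelier label on the others. As in Baharav et al. (2025), we charge it for its risk: it is *feasible* if the total untested risk is at most $\beta t$ for all $t$. The clairvoyant optimum
$$
\mathrm{OPT}_t=\min\Big\{\sum_{s\le t}(1-u_s):\ u\in[0,1]^t,\ \sum_{s\le t'}u_se^\star_s\le\beta t'\ \text{ for all } t'\le t\Big\}
$$
tests no more than any feasible threshold rule.

The next example shows that the i.i.d. guarantee cannot carry over unchanged, even for a known $\theta^\star$ of norm one.

**Example 1.** Let $\alpha=\beta=1/3$ and $T=27n$. The stream has $10n$ cases of risk $0.3$, then $2n$ of risk $0.5$. It ends with $15n$ cases of risk $0.3$ (first stream) or of risk $0.4$ (second stream). Feasible threshold rules use $0$ and $2n$ tests respectively.

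Suppose a safe learner makes, in expectation, $x$ tests in the first $12n$ rounds and $y$ further tests on the second stream. Safety there gives $10n-0.5x-0.4y\le9n+\delta T$, that is,
$$0.1x+0.4(x+y-2n)\ge0.2n-\delta T.$$
So on one of the streams it makes at least $(2/135-2\delta)T$ excess tests in expectation.

We call a sequence $r\ge v_1>\dots>v_K>\beta$ a *ladder*. The following facts about (1) are proved in Appendix A.

**Proposition 1.** Write $A=A_\rho(\beta)$.

(a) The supremum in (1) is attained by a ladder with $K\le2+r/\beta$ and $v_1>\rho v_2$, where $v_{K+1}:=0$. The ratio $A/\beta$ is at least $1$ and is nonincreasing in $\beta$.

(b) $A=\beta$ if and only if $\rho\ge r/\beta$.

(c) Let $\omega\ge1$ solve $\exp(\omega-1)/\omega=\rho$. For a constant $C_\rho$ depending only on $\rho$,
$$
\frac{\ln(r/A)}{\omega}-C_\rho\le\frac A\beta\le\frac{\ln(r/A)}{\omega}+1 .
$$

### 3.3 Martingale tools

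Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$. Let $D_t$ be a sum of $t$ adapted $[0,1]$-valued variables minus their conditional means. By Hoeffding's lemma, $\exp(4\eta D_t-2\eta^2t)$ is a supermartingale. Hence
$$
\mathbb P(D_t>\eta t\text{ for some }t\ge t_0)\le\exp(-2\eta^2t_0).\tag{2}
$$

## 4 ALGORITHM DESIGN

Our algorithm, SHADOW, forecasts the risk of each case. It computes how many additional tests the case would cost an offline optimum, and tests with about $\rho$ times that probability.

**The ledger.** Fix a level $b\in(0,r)$. The ledger $m_t$ is a measure of total mass $bt$ on $[0,r]\cup\{\infty\}$, with $m_0=0$. Mass at $v$ is error budget that the offline optimum spends on cases of risk $v$. Mass at $\infty$ is unspent. A case of risk $e$ updates $m_{t-1}$ as follows.

- If $e\le b$, add mass $e$ at $e$ and mass $b-e$ at $\infty$.
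- If $e>b$, add mass $e$ at $e$, then delete mass $e-b$ from the highest occupied levels.

A unit of mass at $v$ represents $1/v$ cases. We therefore let $\Delta_t(e)$ be the integral of $1/v$ against the deleted mass, with $\Delta_t(e)=0$ for $e\le b$.

**Experts.** There are $N$ experts. Using the learner's past observations and $X_t$, expert $i$ supplies a prediction $\hat Y^i_t$ and a continuous *activity* $u^i_t:[0,r]\to[0,1]$. A policy $\pi$ is the expert with constant activity $\mathbf 1\{\pi(X_t)\neq\bot\}$. Every policy in $\Pi$ is included.

**Parameters.** Let $A=A_\rho(\beta)$. Choose $\varepsilon\in(0,r-\beta]$ and $\gamma\in[0,1]$ with
$$(1-\gamma)A+\varepsilon\le\alpha,\tag{3}$$
and set
$$
\eta=\frac{\varepsilon\beta}{14A},\qquad b=\beta+6\eta,\qquad J=\lfloor\log_2T\rfloor+1,\qquad\Lambda=\ln\frac{4J(N+1)^2}{\delta}.
$$
Epoch $j\ge0$ consists of the rounds $2^j\le t<2^{j+1}$. Its audit probability is $q_j=\min\{1,\gamma+\Lambda/(\eta^22^j)\}$. It is a *warm-up* epoch if $\eta^22^j\le\Lambda$.

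---

**Algorithm 1: SHADOW**

In a warm-up round, test, set $e_t=0$, $B_t=1$, $C_t=0$, and update the ledger. At the start of every other epoch $j$, reset $w_0,\dots,w_N$ to $1$. In each of its rounds:

1. Observe $X_t$ and define
$$a_t(e)=\eta+(1-\eta)\big(1-\rho\Delta_t(e)\big)_+,\qquad W_t(e)=\sum_{i\ge1}w_iu_t^i(e),\qquad h_t=w_0a_t-W_t .$$
2. If $h_t(0)\le0$, set $e_t=0$. Otherwise, if $h_t(r)\ge0$, set $e_t=r$. Otherwise let $e_t$ be a root of $h_t$.
3. Draw a guess. It is $\hat Y^i_t$ with probability $w_iu_t^i(e_t)/\max\{w_0a_t(e_t),W_t(e_t)\}$, and the default guess with the remaining probability.
4. Independently draw $B_t\sim\mathrm{Ber}(q_j)$ and $C_t\sim\mathrm{Ber}(1-a_t(e_t))$. Test if either equals $1$. Otherwise output the guess.
5. If $B_t=1$, multiply each $w_i$ by $1+\eta g^i_t$, where
$$g_t^0=a_t(e_t)(\bar\ell_t-e_t),\qquad g^i_t=u^i_t(e_t)\big(e_t-\ell(\hat Y^i_t,Y_t)\big)\quad(i\ge1),$$
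and $\bar\ell_t$ is the expected loss of the guess on the label $Y_t$.
6. Update the ledger with $e_t$.

---

The root in step 2 exists because $\Delta_t$ is continuous (Lemma 1). For the analysis, $g_t^i$ is defined in every round by the same formulas, with $\bar\ell_t=0$ during the warm-up.

Weight $w_0$ grows when the forecasts understate the learner's loss. Weight $w_i$ grows when they overstate the loss of expert $i$. These are the only two kinds of miscalibration that we need to control.

## 5 THEORETICAL ANALYSIS

We start with two deterministic facts about the ledger, proved in Appendix B. The first says that it tests no more than any feasible offline rule.

**Lemma 1.** Each $\Delta_t$ is continuous. Let $e_1,\dots,e_t\in[0,r]$, $u\in[0,1]^t$ and $H\ge0$ satisfy $\sum_{s\le t'}u_se_s\le bt'+H$ for all $t'\le t$. Then
$$\sum_{s\le t}\Delta_s(e_s)\le\sum_{s\le t}(1-u_s)+H/b.$$

The second is the main step. It shows that no sequence of risks costs the learner more than a descending ladder does.

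**Lemma 2.** For all $e_1,\dots,e_t\in[0,r]$,
$$\sum_{s\le t}\big(1-\rho\Delta_s(e_s)\big)_+\,e_s\le A_\rho(b)\,t .$$

### 5.1 Defining a good event

**Definition 2.** The good event $G$ requires the following for all $t\le T$.

1. $\sum_{s\le t}g^i_s\le6\eta t$ for every $i\in\{0,\dots,N\}$.
2. $\mathrm{Err}_t\le(1-\gamma)\sum_{s\le t}a_s(e_s)\bar\ell_s+\eta t$.
3. $\mathrm{Tests}_t\le\rho\sum_{s\le t}\Delta_s(e_s)+2\gamma t+4J\Lambda/\eta^2$.

**Lemma 3.** In every environment, $\mathbb P(G)\ge1-\delta$.

The proof is in Appendix C.

### 5.2 Safety Analysis

**Lemma 4.** On $G$, $\mathrm{Err}_t\le\alpha t$ for all $t\le T$.

*Proof.* We have $a_s\le\eta+(1-\rho\Delta_s)_+$. Item 1 with $i=0$ and Lemma 2 give
$$\sum_{s\le t}a_s(e_s)\bar\ell_s\le\sum_{s\le t}a_s(e_s)e_s+6\eta t\le\big(A_\rho(b)+7\eta\big)t .$$
By Proposition 1(a), $A_\rho(b)\le A+6\eta A/\beta$ and $A/\beta\ge1$. Item 2 then gives
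$$\mathrm{Err}_t/t\le(1-\gamma)A+14\eta A/\beta=(1-\gamma)A+\varepsilon\le\alpha.\qquad\square$$

### 5.3 Regret Analysis

**Theorem 1.** Under (3), in every environment, with probability at least $1-\delta$, SHADOW satisfies, for all $t\le T$ and all $\pi\in\Pi$,
$$
\mathrm{Err}_t\le\alpha t,\qquad\mathrm{Tests}_t\le\rho\Big(\mathrm{Tests}_t(\pi)+\frac{H_t(\pi)}\beta\Big)+2\gamma t+\frac{4J\Lambda}{\eta^2}.
$$
In particular it is $(\alpha,\delta)$-safe, and for suitable $\varepsilon,\gamma$, with the same probability,
$$
\mathrm{Regret}_\rho(T)\le\begin{cases}O\big(\log T\cdot\log(N\log T/\delta)\big)&\text{if }\alpha>A_\rho(\beta),\\[2pt] O\big(T^{2/3}(\log T\cdot\log(N\log T/\delta))^{1/3}\big)&\text{if }\alpha=A_\rho(\beta).\end{cases}
$$

*Proof.* Work on $G$. Safety is Lemma 4. Fix $\pi$ and let $u_s=\mathbf 1\{\pi(X_s)\ne\bot\}$. By item 1, for all $t'\le t$,
$$\sum_{s\le t'}u_se_s\le\mathrm{Err}_{t'}(\pi)+6\eta t'\le bt'+H_t(\pi).$$
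Lemma 1 and item 3 give the bound on tests.

If $\alpha>A$, take $\gamma=0$ and $\varepsilon=\alpha-A$. If $\alpha=A$, take $\varepsilon=\min\{(J\Lambda/T)^{1/3},\beta,r-\beta\}$ and $\gamma=\varepsilon/A$. When the first term is not the minimum, the trivial bound $T$ suffices. $\square$

The next two consequences are proved in Appendix D. The first treats the model of Baharav et al. (2025) with adversarial contexts. It needs no assumption on densities, eigenvalues or the oracle's testing rate.

**Corollary 1.** In the binary case, let $\alpha>A_\rho(\beta)$, $\|X_t\|_2\le1$ and $S\ge1$. There is a polynomial-time $(\alpha,\delta)$-safe learner with the following property. If the labels are logistic with $\|\theta^\star\|_2\le S$, then with probability at least $1-2\delta$, for all $t\le T$,
$$\mathrm{Tests}_t\le\rho\,\mathrm{OPT}_t+O\big(S^2\log T\cdot\log(\log T/\delta)\big).$$

For $\Pi\subseteq\{0,1,\bot\}^{\mathcal X}$, consider complete binary trees with a context at each node and distinct symbols on its two outgoing edges. The Littlestone dimension $\mathrm{Ldim}(\Pi)$ is the largest depth of such a tree in which every path agrees with some policy in $\Pi$.

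**Corollary 2.** In the binary case, let $A_1(\beta)<\alpha<1/4$ and fix $\delta<1/2$. A safe learner can guarantee $\mathrm{Regret}_1(T)\le o(T)$ with probability $1-\delta$ if and only if $\mathrm{Ldim}(\Pi)<\infty$. In that case it can guarantee $O((1+\mathrm{Ldim}(\Pi))\log^2T)$.

### 5.4 Lower Bounds

**Theorem 2.** In the binary case, let $\delta\le1/8$. There are $c=c(\alpha,\beta,\rho)>0$ and a class of at most $2+1/(2\beta)$ policies for which the following holds. For all large $T$ and every $(\alpha,\delta)$-safe learner, there is an environment with fixed contexts and independent labels in which, with probability at least $c$,
$$
\mathrm{Regret}_\rho(T)\ge\begin{cases}c\log T&\text{if }\alpha>A_\rho(\beta),\\ c\,T^{2/3}&\text{if }\alpha=A_\rho(\beta),\\ c\,T&\text{if }\alpha<A_\rho(\beta).\end{cases}
$$
The linear bound also holds against feasible threshold rules in a one-dimensional logistic model with a known parameter $\theta^\star=\theta^\star(\alpha,\beta,\rho)$.

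The hard stream presents blocks of decreasing risk $v_1>\dots>v_K$ and may stop after any block. The best rule in hindsight spends its whole error budget on the last block. The learner does not know which block is last, so it must spend on all of them. The proof is in Appendix E.

Together with Proposition 1, the two theorems settle both natural special cases for binary labels.

- **Equal error rates ($\beta=\alpha$).** The smallest achievable ratio is exactly $\rho=1/(2\alpha)$.
- **No regret ($\rho=1$).** This is achievable if $\alpha/\beta\ge\ln\frac1{2\alpha}+1$, and impossible if $\alpha/\beta<\ln\frac1{2\alpha}-C_1$.

## 6 NUMERICAL EXAMPLES

The table evaluates the theory for binary labels. We ran no simulations. The last column follows by substituting the given ladder into (1), which yields $A_1(0.03)>0.0518$ and $A_1(0.004)>0.0103$.

| $\alpha$ | Optimal ratio at $\beta=\alpha$ | No regret achievable | No regret impossible (ladder) |
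|---|---|---|---|
| 5% | 10 | $\beta\le1.5\%$ | $\beta=3\%$ $(0.5,\,0.25,\,0.1)$ |
| 1% | 50 | $\beta\le0.2\%$ | $\beta=0.4\%$ $(0.5,\,0.25,\,0.1,\,0.04,\,0.02)$ |

## 7 DISCUSSION

We have determined which comparisons a safe learner can sustain on arbitrary data, and the cost of each up to logarithmic factors.

Our logarithmic bound requires $\beta<\alpha$, so it does not replace the $\widetilde O(\sqrt T)$ bound of Baharav et al. (2025), which holds at $\beta=\alpha$ under their assumptions. The two goals in fact conflict. For $\alpha<1/4$, a safe learner with sublinear regret at level $\alpha$ on all i.i.d. streams has linear adversarial regret whenever $8\alpha^2<\beta\le\alpha$ (Appendix E.4). Srinivas (2025) proves a similar conflict for conformal intervals.

Three questions remain open. The first is the $\log\log T$ gap above the frontier. The second is the exact frontier for logistic models of a fixed small norm, where Corollary 1 applies but Theorem 2 may not. The third is the frontier under separate constraints on false positives and false negatives.

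## References

- T. Z. Baharav, S. Dragazis, A. Pacchiano. The good, the bad, and the sampled: a no-regret approach to safe online classification. arXiv:2510.01020, 2025.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Blum, A. Kalai, J. Kleinberg. Admission control to minimize rejections. *WADS*, 2001.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
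- A. Gangrade, A. Kag, A. Cutkosky, V. Saligrama. Online selective classification with limited feedback. *NeurIPS*, 2021.
- N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. *JACM*, 2022.
- S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
- S. Kiyani, S. Noorani, G. Pappas, H. Hassani. When to trust the cheap check: weak and strong verification for reasoning. arXiv:2602.17633, 2026.
- Q. Lin et al. Competitive online optimization under inventory constraints. *POMACS*, 2019.
- S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- J. M. Moore. An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs. *Management Science*, 1968.
- D. Sarkar, S. Mukhopadhyay, A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992, 2025.
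- V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- J. Yang, P. Li, M. J. Islam, S. Ren. Online allocation with replenishable budgets: worst case and beyond. arXiv:2401.04340, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A The frontier

The sum in (1) equals $D_K$, where
$$D_1=0,\qquad D_k=\Big(1-\frac\beta{v_k}\Big)\Big(D_{k-1}+1-\frac{\rho v_k}{v_{k-1}}\Big).\tag{4}$$
Given a ladder and a scale $T_1>0$, define block lengths and end times by
$$n_1=\frac{\beta T_1}{v_1},\quad T_0=T_1-n_1,\qquad n_k=\frac{\beta T_{k-1}}{v_k-\beta},\quad T_k=T_{k-1}+n_k\quad(k\ge2).$$
Then $v_kn_k=\beta T_k$ and $T_{k-1}/T_k=1-\beta/v_k$ for all $k\ge1$. Induction using (4) gives
$$E_K:=v_1n_1+\sum_{k=2}^Kv_k(n_k-\rho n_{k-1})=\beta(1+D_K)T_K\le A_\rho(\beta)\,T_K.\tag{5}$$

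### A.1 Proof of Proposition 1

**(a)** Taking $K=1$ shows $A\ge\beta$. The value $D_K$ depends only on the numbers $x_k=\beta/v_k\in[\beta/r,1)$. This range shrinks as $\beta$ grows, so $A/\beta$ is nonincreasing.

By continuity, allowing all sequences $\beta/r\le x_1\le\dots\le x_K\le1$ leaves the supremum unchanged. Since $D_k$ is nondecreasing in $D_{k-1}$, neither of the following operations decreases the final value.

(i) If $D_j\le0$ for some $j\ge2$, delete the first $j-1$ entries.

(ii) If all $D_j\ge0$ and $1/x_{k-1}-1/x_k\le1$ for some $k\ge3$, delete $x_{k-1}$. Indeed, writing $(x,y,z)=(x_{k-2},x_{k-1},x_k)$, the second factor in (4) changes by
$$yD_{k-2}+\frac{\rho(y-x)}z-(1-y)\Big(1-\frac{\rho x}y\Big)\ge(y-x)\Big(\frac1z-\frac1y+1\Big)\ge0.$$

If neither operation applies, then $K\le2+r/\beta$. So the supremum is attained, by compactness.

Take a shortest maximizer. If $K=1$, take $v_1=r$. Otherwise $D_j>0$ for all $j\ge2$, which forces $x_K<1$ and $\rho x_1<x_2$. Since (ii) does not apply, the later entries are distinct as well. The maximizer is therefore a ladder with $v_1>\rho v_2$.

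**(b)** If $\rho\ge r/\beta$, every term of the sum in (1) is negative. Otherwise the ladder $(r,v_2)$ with $\beta<v_2<r/\rho$ has $D_2>0$.

**(c)** The maximizer has $v_K\ge A$. This is clear for $K=1$. For $K\ge2$ it follows from $AT_K=E_K\le AT_{K-1}+v_Kn_K$.

The function $x\mapsto(\ln x)/\omega+\rho/x$ has minimum $1$, attained at $x=\rho\omega$. Hence term $k$ of (1) is at most $\ln(v_{k-1}/v_k)/\omega$. Summing gives $D_K\le\ln(r/A)/\omega$.

For the lower bound put $L=\ln(r/\beta)$. We may assume $L$ is large, by increasing $C_\rho$.

- If $\rho=1$, take all rungs $\beta Li^2\le r$ with $i\ge1$. The factors $1-v_k/v_{k-1}$ sum to $\sum_{i=2}^K(2/i-1/i^2)=L-\ln L+O(1)$.
- If $\rho>1$, take all rungs $\beta L\exp((\omega-1)i)\le r$ with $i\ge0$. Each factor $1-\rho v_k/v_{k-1}$ equals $1-1/\omega$, and they sum to $(L-\ln L)/\omega+O(1)$.

In both cases every product in (1) is at least $1-O_\rho(1/L)$. So $A/\beta\ge(L-\ln L)/\omega-O_\rho(1)$. This also gives $\ln(r/A)=L-\ln(A/\beta)\le L-\ln L+O_\rho(1)$, and the claim follows. $\square$

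## B Analysis of the ledger

### B.1 Proof of Lemma 1

For $0<v<\infty$ let $F_t(v)=m_t([0,v])$. Deletion starts at the top and leaves total mass $bt$. So a case of risk $e$ gives
$$F_t(v)=\min\{bt,\ F_{t-1}(v)+e\mathbf 1\{e\le v\}\}.\tag{6}$$
Using $1/x=\int_x^\infty v^{-2}\,dv$, we obtain
$$\Delta_t(e)=\int_e^\infty\big(F_{t-1}(v)+e-bt\big)_+\,\frac{dv}{v^2}.\tag{7}$$
The integrand vanishes when $e\le b$, and continuity follows by dominated convergence.

Let $P=\{s\le t:e_s>0\}$. Integrating (6) and summing over rounds gives
$$\int_0^\infty F_t(v)\,\frac{dv}{v^2}=|P|-\sum_{s\le t}\Delta_s(e_s).$$

Suppose first that $H=0$, and let $F^u_{t'}(v)=\sum_{s\le t'}u_se_s\mathbf 1\{e_s\le v\}$. These functions satisfy (6) with "$\le$" in place of "$=$". By induction, $F_t^u\le F_t$. Integrating gives $\sum_{s\in P}u_s\le|P|-\sum_s\Delta_s(e_s)$, which implies the claim.

For $H>0$, go through the cases with $e_s>b$ in time order. Lower each $u_s$ toward zero until a total risk of $H$ has been removed or no such case remains. This raises $\sum_s(1-u_s)$ by at most $H/b$. Each prefix has now either lost risk $H$ or retains only cases of risk at most $b$. So the case $H=0$ applies. $\square$

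### B.2 Proof of Lemma 2

In this proof ladders are taken at level $b$, and $A=A_\rho(b)$. We assign to each unit of ledger mass the largest net loss that a ladder can still extract from it. For $v\in(b,r]$, let
$$V(v)=\sup_{\text{ladders with }v_1=v}\ \frac1{bT_1}\sum_{k=2}^K\big[v_k(n_k-\rho n_{k-1})-An_k\big].$$
This does not depend on the scale $T_1$. Put $V=0$ on $[0,b]$ and $V(\infty)=A/b$.

The sum equals $E_K-bT_1-A(T_K-T_1)$. By (5) and the choice $K=1$,
$$0\le V(v)\le A/b-1\qquad(v\le r).\tag{8}$$
Raising $v_1$ with $T_1$ fixed lowers $n_1$ and changes no other $n_k$. Hence $V$ is nondecreasing.

**Claim.** For $b<e\le r$ and $v\in[e,r]\cup\{\infty\}$,
$$\Big(1-\frac{\rho(e-b)}v\Big)_+e+eV(e)-(e-b)V(v)\le A.\tag{9}$$

If $v=e$, or if the positive part vanishes, the first term is at most $b$. The left side is then at most $b+bV(e)\le A$, by monotonicity and (8).

If $v=\infty$, then (8) bounds the left side by $eA/b-(e-b)A/b=A$.

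Otherwise $e<v\le r$. Prepend $v$ to any ladder that starts at $e$. From its second block on, the new ladder is the old one at scale $T_2$. Taking the supremum over the old ladder gives
$$bT_1V(v)\ge e(n_2-\rho n_1)-An_2+bT_2V(e).$$
Divide by $n_2$ and use $bT_1/n_2=e-b$, $n_1/n_2=(e-b)/v$ and $bT_2/n_2=e$. This proves the claim.

Now let $\Phi_t=\int V\,dm_t$, so that $\Phi_t\ge0$ and $\Phi_0=0$. It suffices to show that each round, with $e=e_t$, satisfies
$$\big(1-\rho\Delta_t(e)\big)_+e+\Phi_t-\Phi_{t-1}\le A .$$
If $e\le b$, the left side is $e+(b-e)A/b\le A$. If $e>b$, the deleted mass is $(e-b)\nu$ for a probability measure $\nu$. This measure lives on levels $v\ge e$, because mass $e$ was just added at $e$. We have
$$\Delta_t(e)=\int\frac{e-b}v\,d\nu(v),\qquad\Phi_t-\Phi_{t-1}=eV(e)-(e-b)\int V\,d\nu .$$
Average (9) over $\nu$ and use the convexity of $x\mapsto x_+$. $\square$

## C Good event proof

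We condition each round on the past and on $(X_t,Y_t)$. Then $e_t$ and $g_t^i\in[-1,1]$ are fixed, while the learner's draws in that round are independent. Note that $\eta\le1/14$.

**Item 1.** Outside the warm-up, we first show that $\sum_{i\ge0}w_ig_t^i\le0$ for every label. Write $h=h_t(e_t)$.

- If $h\ge0$, step 3 makes the sum equal to $h(\ell_{\rm def}-e_t)$, where $\ell_{\rm def}\le r$ is the expected default loss. By step 2, either $h=0$ or $e_t=r$.
- If $h<0$, then $e_t=0$, and the sum equals $h\bar\ell_t\le0$.

So the total weight never increases within an epoch, and $0<w_i\le N+1$.

Fix $i$ and an epoch $j$ after the warm-up. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,
$$\mathbb E\Big[\frac1{1+\eta B_tg^i_t}\Big]\le\exp\big(-q_j(\eta g_t^i-2\eta^2)\big).$$
Hence $w_i^{-1}\exp\big(q_j\sum_s(\eta g_s^i-2\eta^2)\big)$, with the sum over the epoch so far, is a supermartingale starting at $1$. By Ville's inequality it stays below $4J(N+1)/\delta$, except with probability $\delta/(4J(N+1))$. In that case every prefix of the epoch satisfies
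$$\sum_sg^i_s\le2\eta2^j+\frac{\Lambda}{q_j\eta}\le3\eta2^j .$$
Warm-up rounds have $g^i_t\le0$, and $\sum_{j:2^j\le t}2^j<2t$. A union bound over $i$ and $j$ gives item 1, except with probability $\delta/4$.

**Item 2.** There is no loss during the warm-up. Later, the loss in round $t$ has conditional mean $(1-q_j)a_t(e_t)\bar\ell_t$, and $q_j\ge\gamma$. The first round $t_0$ after the warm-up has $\eta^2t_0>\Lambda$. By (2), item 2 fails with probability at most $\exp(-2\Lambda)\le\delta/4$.

**Item 3.** The conditional mean of $C_t$ is at most $(1-\eta)\rho\Delta_t(e_t)$, and $(1-\eta)(\exp(\eta)-1)\le\eta$. So $\exp\big(\eta\sum_s(C_s-\rho\Delta_s(e_s))\big)$ is a supermartingale. So is $\exp\big(\sum_s(B_s-2\mathbb EB_s)\big)$. Except with probability $2\exp(-\Lambda)\le\delta/2$, for all $t$,
$$\sum_{s\le t}C_s\le\rho\sum_{s\le t}\Delta_s(e_s)+\frac\Lambda\eta,\qquad\sum_{s\le t}B_s\le2\Big(\gamma t+\frac{J\Lambda}{\eta^2}\Big)+\Lambda .$$
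Adding these bounds gives item 3. $\square$

## D Regret analysis for infinite classes

### D.1 Proof of Corollary 1

Let $A=A_\rho(\beta)$, $\xi=\beta(\alpha-A)/(2A)$ and $\beta_1=\beta+\xi$. By Proposition 1(a), $A_\rho(\beta_1)\le(A+\alpha)/2$. Run SHADOW at level $\beta_1$ with $\gamma=0$ and $\varepsilon=\min\{(\alpha-A)/2,\ \xi^2/(49S)\}$. It is safe by Theorem 1.

We use a single expert, an online form of GLMtron (Kakade et al., 2011). In each epoch it starts from $\theta=0$ and updates
$$\hat p_t=\mu(\langle X_t,\theta_t\rangle),\qquad\theta_{t+1}=\mathrm{Proj}_{\|\theta\|\le S}\big(\theta_t-S\eta B_t(\hat p_t-Y_t)X_t\big).$$
It predicts $\mathbf 1\{\hat p_t>1/2\}$ with activity $u_t(e)=(e-\hat e_t)_+$, where $\hat e_t=\min\{\hat p_t,1-\hat p_t\}$.

By (7), $h_t$ has $O(t)$ pieces of the form $c_1+c_2e+c_3/e$. Step 2 thus reduces to solving quadratics, and the learner uses polynomially many real operations.

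Assume now that the labels are logistic. Let $p_t=\mu(\langle X_t,\theta^\star\rangle)$ and $d_t=|\hat p_t-p_t|$, with $d_t:=0$ during the warm-up. Expectations below are conditional on the past and $X_t$.

**Accuracy of the expert.** Put
$$\zeta_t=B_t\Big(\frac{(\hat p_t-Y_t)\langle X_t,\theta_t-\theta^\star\rangle}{2S}-\frac\eta4\Big).$$
Telescoping $\|\theta_t-\theta^\star\|^2$, as in Zinkevich (2003), gives $\sum_s\zeta_s\le1/(4\eta)$ over every prefix of an epoch. Since $\mu$ is increasing and $1/4$-Lipschitz, $\mathbb E\zeta_t\ge q_j(2d_t^2/S-\eta/4)$. Since $|\zeta_t|\le2B_t$,
$$\mathbb E\exp(-\eta\zeta_t)\le\exp(-\eta\,\mathbb E\zeta_t+4\eta^2q_j).$$
Fix an epoch $j$ after the warm-up. By Ville's inequality, except with probability $\exp(-\Lambda)$, each of its prefixes satisfies
$$\frac2S\sum_sd_s^2\le\Big(\frac14+4\Big)\eta2^j+\frac{\Lambda+1/4}{q_j\eta}\le6\eta2^j.$$
Summing over epochs gives $\sum_{s\le t}d_s^2\le6S\eta t$.

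**Accuracy of the forecasts.** Let $y_s=(e_s-\hat e_s)_+$, which vanishes during the warm-up. The expert's expected loss is at most $\hat e_s+d_s$. Combining item 1 of $G$ with (2), which fails with probability at most $\exp(-2\Lambda)$, gives
$$\sum_{s\le t}y_s^2\le\sum_{s\le t}y_sd_s+7\eta t.$$
Since $y_sd_s\le(y_s^2+d_s^2)/2$, it follows that $\sum_{s\le t}y_s^2\le20S\eta t$. Also $(e_s-e_s^\star)_+\le y_s+d_s$. By Cauchy–Schwarz,
$$\sum_{s\le t}(e_s-e^\star_s)_+\le(\sqrt{20}+\sqrt6)\sqrt{S\eta}\;t\le\xi t\qquad\text{for all }t\le T.$$

So every $u$ that is feasible for $\mathrm{OPT}_t$ satisfies the hypothesis of Lemma 1 with $H=0$. Item 3 of $G$ finishes the proof, because $1/\eta=O(S)$. The total failure probability is at most $\delta+J\exp(-\Lambda)+\exp(-2\Lambda)\le2\delta$. $\square$

### D.2 Proof of Corollary 2

We use the following construction (Ben-David et al., 2009; Daniely et al., 2015). There are at most $(3T+1)^{\mathrm{Ldim}(\Pi)}$ experts, each depending only on the contexts seen so far, such that on any context sequence every $\pi\in\Pi$ agrees with some expert in all $T$ rounds. The proof of Theorem 1 covers all these experts simultaneously, which gives the upper bound.

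If $\mathrm{Ldim}(\Pi)=\infty$, walk down a tree of depth $T$ as in the definition. Let $Y_t$ be a fair coin. Follow the edge marked $Y_t$ if there is one, and the edge marked $\bot$ otherwise. The policy that agrees with this path makes no errors.

By Azuma's inequality, with probability $1-o(1)$, this policy makes at most $T/2+o(T)$ tests, and $\mathrm{Err}_T\ge(T-\mathrm{Tests}_T)/2-o(T)$. A safe learner therefore has regret at least $(1/2-2\alpha)T-o(T)$ with probability at least $1-\delta-o(1)$. $\square$

## E Lower bounds

### E.1 Below the frontier

Take the ladder from Proposition 1(a), scaled so that $T_K=T/2$. Let $\sigma=T^{3/5}$, and let $M\le T^{2/3}$ be a nonnegative integer chosen later.

The contexts are $0,1,\dots,K$. Context $0$ has label $0$, and context $k\ge1$ has independent $\mathrm{Ber}(v_k)$ labels. Block $k$ consists of copies of context $k$, and the block lengths are
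$$\lceil T_0+\sigma\rceil-M,\quad\lceil n_1\rceil+M,\quad\lceil n_2\rceil,\ \dots,\ \lceil n_K\rceil .$$
*Stream $k$* consists of blocks $0,\dots,k$, followed by context $0$ until time $T$. The class is $\{\pi_1,\dots,\pi_K\}$, where $\pi_k$ tests contexts $1,\dots,k-1$ and otherwise predicts $0$.

**The baselines are safe.** Suppose $k\ge2$ or $M=0$. On stream $k$, the policy $\pi_k$ errs only in block $k$. After $j$ rounds of that block, its expected number of errors is $v_kj\le\beta(T_{k-1}+j)+1$, while the time is at least $T_{k-1}+j+\sigma$. By Hoeffding's inequality and a union bound, $\pi_k$ is $\beta$-safe with probability $1-o(1)$.

**The learner must test.** Let $U_k$ count the learner's tests up to the end of block $k$. Put
$$R_1=U_1,\qquad R_k=U_k-\rho(M+n_1+\dots+n_{k-1})\quad(k\ge2).$$
On stream $k$, the regret is at least $R_k-O(1)$ whenever $\pi_k$ is $\beta$-safe. Moreover, $R_k$ has the same law on streams $k$ and $K$.

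Run stream $K$. Each untested round of block $k$ is an error with conditional probability at least $v_k$, because $v_k\le1/2$. By Azuma's inequality, with probability $1-o(1)$, the number of errors by the end of block $K$ is at least
$$v_1M+\sum_{k=1}^Kv_k\big(n_k-(U_k-U_{k-1})\big)-\sigma\ \ge\ E_K+(v_1-\rho v_2)M-\sum_{k=1}^K(v_k-v_{k+1})R_k-\sigma .$$
The inequality is summation by parts.

Here $E_K=AT/2$, whereas safety allows only $\alpha T/2+O(\sigma)$ errors by that time. The weights $v_k-v_{k+1}$ are positive and sum to $v_1$. So there is an index $k$ such that, with probability at least $(1-\delta-o(1))/K$,
$$v_1R_k\ge(A-\alpha)T/2+(v_1-\rho v_2)M-O(\sigma).\tag{10}$$
If $\alpha<A$, the choice $M=0$ gives linear regret on stream $k$.

**The logistic version.** Keep the ladder and $M=0$. By continuity, there is $\tilde\beta<\beta$ such that $E_K/T_K>\alpha$ when the blocks are built at level $\tilde\beta$. Choose $\theta^\star>0$ with $\mu(-\theta^\star)<\beta-\tilde\beta$. Represent context $0$ by $-1$, and context $k$ by $\mu^{-1}(v_k)/\theta^\star\in(-1,0]$.

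Each $\pi_k$ is now a threshold rule. On stream $k$ its untested risk up to time $t$ is at most $(\tilde\beta+\mu(-\theta^\star))t\le\beta t$, so it is feasible. Errors on context $0$ only add to the learner's count. Hence (10) holds with $E_K/T_K$ in place of $A$.

### E.2 On the frontier

Let $\alpha=A$ and $M=\lfloor c_0T^{2/3}\rfloor$ for a small constant $c_0$. Put $R=\lceil(v_1-\rho v_2)M/2\rceil$, which is $\Theta(T^{2/3})$ by Proposition 1(a). By (10), for large $T$, some $k$ has $\mathbb P(R_k\ge R)\ge3/(4K)$. If $k\ge2$, we are done.

If $k=1$, modify stream $1$ by lowering the label mean in block $1$ to $v_1'=v_1n_1/(n_1+M)$. Then $v_1'j\le\beta(T_0-M+j)+1$ throughout the block. So $\pi_1$, which never tests, is $\beta$-safe with probability $1-o(1)$.

Generate the labels revealed in block $1$, in order, from an i.i.d. sequence. The event $\{U_1\ge R\}$ depends only on the learner's internal randomness and the first $R$ terms of this sequence. Each term has Kullback–Leibler divergence $O(M^2/T^2)$ between the two streams. By Pinsker's inequality, the probability of the event changes by
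$$O\big(\sqrt{RM^2/T^2}\big)=O(c_0^{3/2}).$$
For small $c_0$, the regret on the modified stream is therefore at least $R$ with probability at least $1/(2K)$.

### E.3 Above the frontier

Use context $0$ and label $0$ throughout, so that $\pi_1$ neither tests nor errs. Let $\lambda=\lceil2/(1-2\alpha)\rceil$. Let $I_j$ be the event that the learner makes no test in rounds $(\lambda^j,\lambda^{j+1}]$.

Replacing the labels in this interval by fair coins does not change $\mathbb P(I_j)$. After this change, given $I_j$, the learner makes at least $(\lambda-1)\lambda^j/2>\alpha\lambda^{j+1}$ errors with probability at least $1/2$. Safety forces $\mathbb P(I_j)\le2\delta\le1/4$.

By Markov's inequality, with probability at least $1/2$, the learner tests in at least half of the $\lfloor\log_\lambda T\rfloor$ intervals of the original stream. This completes the proof of Theorem 2. $\square$

### E.4 Conflict with optimality on i.i.d. streams

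Let $\alpha<1/4$ and $8\alpha^2<\beta\le\alpha$. Consider i.i.d. cases whose risk is $1/2$ with probability $2\alpha$, and $0$ otherwise. The level-$\alpha$ oracle never tests. A learner with $o(T)$ expected tests on this stream makes at least $\alpha n-o(n)$ errors in the first $n=\lfloor T/2\rfloor$ rounds, with probability $1-o(1)$.

Now continue instead with $\lfloor\beta n/(2\alpha)\rfloor$ cases of risk $2\alpha$, followed by cases of risk $0$. To remain safe, the learner must test half of the cases of risk $2\alpha$, up to $o(n)$. This amounts to $\beta n/(4\alpha)-o(n)$ tests.

With probability $1-o(1)$, the rule that tests only the cases of risk $1/2$ is $\beta$-safe and makes $2\alpha n+o(n)$ tests. The difference is linear in $T$, because $\beta>8\alpha^2$. $\square$
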